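# A short convergence proof for event-triggered gradient tracking with progress-based threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— This work gives a short proof of the convergence theorem of Liu and Shi for event-triggered gradient tracking. The local objectives are possibly nonconvex with $L$-Lipschitz gradients, and their average is bounded below. The fixed doubly stochastic mixing matrix $P$ has second singular value at most $\beta<1$. We show that the errors are square summable whenever the step-size $\alpha$ and the triggering parameter $\eta$ satisfy $(1+\beta)^2\alpha L+4\sqrt{2\eta}\,\|P-I\|<2(1-\beta)^2$. The argument ends in one scalar quadratic inequality and needs no Lyapunov function. The parameter conditions of Liu and Shi imply ours, so their conclusions (consensus, stationarity and an $o(1/\epsilon)$ iteration bound) follow in full, on a strictly larger parameter range.**

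## I. Introduction

Gradient tracking allows a network of agents to minimize a sum of local objectives with a constant step-size, but it requires an exchange of messages at every iteration. Event-triggered variants withhold a message until its content has changed by more than a threshold. This threshold is often a prescribed vanishing sequence [6], [7]. Liu and Shi [1] instead made it proportional to the agent's most recent step, and proved convergence for smooth nonconvex problems. The communication error then depends on the trajectory, so its summability has to be proved together with convergence.

Two lines of analysis are relevant here. The first builds a Lyapunov function from the objective and weighted error terms, as in [3], [4] for exact communication. The proof in [1], the only one we know for that theorem, is of this type. It combines four coupled quadratic recursions and requires four coefficients to be positive, which involve three auxiliary parameters.

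The second line bounds norms of whole error sequences by one another. Xu, Zhu, Soh and Xie [2] combined finite-horizon sums of squared errors with a descent inequality, for convex problems with exact communication. Their method is the closest to ours. Nedić, Olshevsky and Shi [5] developed a small-gain analysis for strongly convex problems. Summed error bounds were also used in [6] for nonconvex event-triggered tracking with prescribed summable thresholds.

In this work, we apply the second method to the algorithm of [1]. The key observation is that both disturbances acting on the network, the change of the gradients and the triggering error, are bounded by multiples of the increments of the iterates. A single number therefore controls all the errors, and it satisfies a quadratic inequality that keeps it bounded. The general technique is due to the works above. Our contribution is this short route to the theorem of [1], one explicit parameter condition, and the proof that this condition covers every parameter choice allowed in [1]. No lemma of [1] is used.

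Section II fixes the setting and Section III recalls the algorithm. Section IV proves the theorem, Section V compares the result with [1], and Section VI concludes.

## II. Problem Statement and Preliminaries

### A. Basic Set-up

A network of $n$ agents considers
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\qquad f^*:=\inf f>-\infty .$$
Agent $i$ knows only $f_i$. The links carry nonnegative weights $P=[p_{ij}]$. Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm. The assumptions are those of [1].

*Assumption 1:* The graph is connected, and $P$ is doubly stochastic with a positive diagonal.

As in [1], we fix $\beta\in(0,1)$ with $\sigma_2(P)\le\beta$, where $\sigma_2$ is the second largest singular value. Then $\|Pv\|\le\beta\|v\|$ for all $v\perp\mathbf 1$.

*Assumption 2:* Each $f_i$ is differentiable with an $L$-Lipschitz gradient, $L>0$.

Integrating the gradient along a segment gives
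$$\big|f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\big|\le\frac L2\|y-x\|^2. \tag{1}$$

### B. Gradient Tracking

Agent $i$ stores a decision variable $x_i$ and a gradient estimate $s_i$. Bold letters denote stacked vectors, such as $\mathbf x=[x_1;\dots;x_n]$. We write $\mathbf P=P\otimes I$, $\nabla^{(t)}=[\nabla f_1(x_1^{(t)});\dots;\nabla f_n(x_n^{(t)})]$, and $\Delta v^{(t)}=v^{(t+1)}-v^{(t)}$ for any sequence $v$. With exact communication and step-size $\alpha>0$, the method is
$$\mathbf x^{(t+1)}=\mathbf P(\mathbf x^{(t)}-\alpha\mathbf s^{(t)}),\qquad \mathbf s^{(t+1)}=\mathbf P\mathbf s^{(t)}+\nabla^{(t+1)}-\nabla^{(t)}.$$

## III. The Algorithm

### A. Event-triggered Communication

Let $q_i=[x_i;\alpha s_i]$, let $\hat q_i=[\hat x_i;\alpha\hat s_i]$ be its last broadcast value, and fix $\eta\ge0$. Agent $i$ broadcasts at time $t+1$, setting $\hat q_i^{(t+1)}=q_i^{(t+1)}$, if
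$$\|\hat q_i^{(t)}-q_i^{(t+1)}\|^2\ge\eta\|\Delta x_i^{(t)}\|^2 .$$
Otherwise $\hat q_i^{(t+1)}=\hat q_i^{(t)}$. Every agent broadcasts at time $0$. Hence the error $\check{\mathbf q}=\hat{\mathbf q}-\mathbf q$ satisfies
$$\check{\mathbf q}^{(0)}=0,\qquad \|\check{\mathbf q}^{(t+1)}\|^2\le\eta\|\Delta\mathbf x^{(t)}\|^2. \tag{2}$$

### B. Optimization Algorithm

The event-triggered method of [1, eq. (7)] is
$$\begin{aligned}
\mathbf x^{(t+1)}&=\mathbf x^{(t)}-\alpha\mathbf s^{(t)}+(\mathbf P-I)(\hat{\mathbf x}^{(t)}-\alpha\hat{\mathbf s}^{(t)}),\\
\mathbf s^{(t+1)}&=\mathbf s^{(t)}+(\mathbf P-I)\hat{\mathbf s}^{(t)}+\nabla^{(t+1)}-\nabla^{(t)},
\end{aligned} \tag{3}$$
with $\mathbf s^{(0)}=\nabla^{(0)}$. In [1] the agents start from a common point. We allow any $\mathbf x^{(0)}$.

## IV. Rate Analysis

### A. Analysis Set-up

For a stacked vector $\mathbf v$, put $\overline v=n^{-1}\sum_i v_i$, $\overline{\mathbf v}=\mathbf 1\otimes\overline v$ and $\tilde{\mathbf v}=\mathbf v-\overline{\mathbf v}$. The map $\mathbf v\mapsto\tilde{\mathbf v}$ is an orthogonal projection that commutes with $\mathbf P$, and $\|\mathbf P\tilde{\mathbf v}\|\le\beta\|\tilde{\mathbf v}\|$. We abbreviate
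$$a=\alpha L,\qquad \delta=1-\beta,\qquad \mu=\|P-I\|,\qquad \nu=\mu\sqrt\eta .$$

Let $\mathbf u=\alpha\mathbf s$, $\check{\mathbf x}=\hat{\mathbf x}-\mathbf x$ and $\check{\mathbf u}=\alpha(\hat{\mathbf s}-\mathbf s)$, so that $\|\check{\mathbf x}\|^2+\|\check{\mathbf u}\|^2=\|\check{\mathbf q}\|^2$. Then (3) reads
$$\begin{aligned}
\mathbf x^{(t+1)}&=\mathbf P(\mathbf x^{(t)}-\mathbf u^{(t)})+(\mathbf P-I)(\check{\mathbf x}^{(t)}-\check{\mathbf u}^{(t)}),\\
\mathbf u^{(t+1)}&=\mathbf P\mathbf u^{(t)}+\alpha(\nabla^{(t+1)}-\nabla^{(t)})+(\mathbf P-I)\check{\mathbf u}^{(t)}.
\end{aligned} \tag{4}$$
Averaging (3) over the agents removes the terms containing $\mathbf P-I$. With $\mathbf s^{(0)}=\nabla^{(0)}$, this gives
$$\Delta\overline x^{(t)}=-\alpha\overline s^{(t)}=-\frac\alpha n\sum_{i=1}^n\nabla f_i(x_i^{(t)}). \tag{5}$$

The following descent estimate is a nonconvex form of the inexact-oracle argument of [8], used for distributed methods in [9]. Its short proof is in the Appendix.

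*Lemma 1:* Under Assumptions 1 and 2, for all $t\ge0$,
$$\|\Delta\overline{\mathbf x}^{(t)}\|^2\le\alpha n\big(f(\overline x^{(t)})-f(\overline x^{(t+1)})\big)+\frac a2\big(\|\Delta\overline{\mathbf x}^{(t)}\|^2+2\|\tilde{\mathbf x}^{(t)}\|^2\big).$$

### B. Rate Analysis

Our only condition on the parameters is
$$(1+\beta)^2\alpha L+4\sqrt{2\eta}\,\|P-I\|<2(1-\beta)^2. \tag{6}$$

*Lemma 2:* Under Assumptions 1 and 2 and condition (6), the sequences $\tilde{\mathbf x}^{(t)}$, $\tilde{\mathbf s}^{(t)}$, $\check{\mathbf q}^{(t)}$ and $\Delta\overline{\mathbf x}^{(t)}$ are square summable.

*Proof:* Fix $T\ge1$ and define $X,U,Z\ge0$ by
$$X^2=\sum_{t=0}^{T}\|\tilde{\mathbf x}^{(t)}\|^2,\qquad U^2=\sum_{t=0}^{T}\|\tilde{\mathbf u}^{(t)}\|^2,\qquad Z^2=\sum_{t=0}^{T-1}\|\Delta\overline{\mathbf x}^{(t)}\|^2+4X^2 .$$
The increment $\Delta\mathbf x^{(t)}$ is the orthogonal sum of $\Delta\overline{\mathbf x}^{(t)}$ and $\tilde{\mathbf x}^{(t+1)}-\tilde{\mathbf x}^{(t)}$. This and (2) give
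$$\sum_{t=0}^{T-1}\|\Delta\mathbf x^{(t)}\|^2\le Z^2,\qquad \sum_{t=0}^{T}\|\check{\mathbf q}^{(t)}\|^2\le\eta Z^2. \tag{7}$$

Projecting (4) and taking norms, we get
$$\begin{aligned}
\|\tilde{\mathbf u}^{(t+1)}\|&\le\beta\|\tilde{\mathbf u}^{(t)}\|+a\|\Delta\mathbf x^{(t)}\|+\mu\|\check{\mathbf q}^{(t)}\|,\\
\|\tilde{\mathbf x}^{(t+1)}\|&\le\beta\|\tilde{\mathbf x}^{(t)}\|+\beta\|\tilde{\mathbf u}^{(t)}\|+\sqrt2\,\mu\|\check{\mathbf q}^{(t)}\| .
\end{aligned}$$
Take the $\ell^2$ norm over $t=0,\dots,T-1$. The triangle inequality and (7) yield
$$\delta U\le\|\tilde{\mathbf u}^{(0)}\|+(a+\nu)Z,\qquad \delta X\le\|\tilde{\mathbf x}^{(0)}\|+\beta U+\sqrt2\,\nu Z. \tag{8}$$
Eliminating $U$ and using $\beta+\sqrt2\,\delta\le\sqrt2$, we obtain
$$2X\le\theta Z+c,\qquad \theta=\frac{2(\beta a+\sqrt2\,\nu)}{\delta^2},\quad c=\frac{2(\|\tilde{\mathbf x}^{(0)}\|+\|\tilde{\mathbf u}^{(0)}\|)}{\delta^2}.$$

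Now sum Lemma 1 over $t=0,\dots,T-1$ and add $4X^2\le(\theta Z+c)^2$:
$$Z^2\le\alpha n\big(f(\overline x^{(0)})-f^*\big)+\frac a2Z^2+(\theta Z+c)^2. \tag{9}$$
Since $(1+\beta)^2=\delta^2+4\beta$, condition (6) says exactly that $a/2+\theta<1$. The coefficient $a/2+\theta^2$ of $Z^2$ on the right of (9) is therefore less than $1$. Hence $Z$ is bounded independently of $T$. By the definition of $Z$, (7) and (8), so are all four sums. ∎

It remains to check that (6) covers the hypothesis of [1, Theorem 1]. That hypothesis asks for $\kappa,\gamma,\varepsilon>0$ such that
$$\begin{aligned}
\rho_x&=1-\frac{(1+\beta)^2}{4}-\kappa\zeta_2-\frac{L^2}{2\varepsilon}-3\eta\gamma\Big(1+\frac{(1+\beta)^2}{4}\Big)>0,\\
\rho_s&=\kappa-\kappa\zeta_1-\frac{\beta\alpha^2(1+\beta)^2}{2\delta}(1+3\eta\gamma)>0,\\
\rho_q&=\gamma-\frac{(6\gamma\eta+2)(1+\beta)}{\delta}\mu^2-\kappa\zeta_3>0,\\
\rho_y&=\frac1\alpha-\frac{L+\varepsilon}{2}-\frac{3\kappa(1+\beta)^2L^2}{2\beta\delta}-3\eta\gamma>0,
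\end{aligned} \tag{10}$$
where
$$\begin{aligned}
\zeta_1&=\frac{(1+\beta)^2}{4}\Big(1+\frac{3\alpha^2L^2(1+\beta)^2}{\delta^2}\Big),\\
\zeta_2&=\frac{3(1+\beta)^2L^2}{2\beta\delta}\Big(1+\frac{(1+\beta)^2}{4}\Big),\\
\zeta_3&=\frac{1+\beta}{\delta}\mu^2\Big(\frac1{\alpha^2}+\frac{3(1+\beta)^2L^2}{\beta\delta}\Big).
\end{aligned}$$

*Lemma 3:* The conditions (10) imply (6).

*Proof:* Put $b=(1+\beta)/2$ and $w=(1+b)/2$, so that $1-b^2=\delta w$. With
$$H=1+3\eta\gamma+\frac{6b^2L^2}{\beta\delta}\kappa,$$
the first three coefficients in (10) regroup as
$$\rho_x=2-(1+b^2)H-\frac{L^2}{2\varepsilon},\quad \rho_s=\delta w\kappa-\frac{2\beta b^2\alpha^2}{\delta}H,\quad \rho_q=\gamma-\frac{2b\mu^2}{\delta}\Big(2H+\frac{\kappa}{\alpha^2}\Big).$$
Their positivity gives, in turn,
$$\frac{H-1}{H}<\frac{\delta w}{2},\qquad \frac\kappa H>\frac{2\beta b^2\alpha^2}{\delta^2w},\qquad \frac\gamma H>\frac{4b\mu^2}{\delta^3}\Big(\delta^2+\frac{\beta b^2}{w}\Big).$$
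Expand $H-1$ in the first inequality, insert the other two, and multiply by $\delta^3/(12w)$:
$$\frac{b^4a^2}{w^2}+\Big(\frac bw\delta^2+\frac{b^3}{w^2}\beta\Big)\nu^2<\frac{\delta^4}{24}. \tag{11}$$
We have $w\le1$ and $b/w\ge2/3$. Also $\beta w^2\le b^3$ by the AM–GM inequality, because $\beta+2w=3b$. So the bracket in (11) is at least $\frac23\delta^2+\beta^2=\frac25+\frac53(\beta-\frac25)^2\ge\frac25$. By the Cauchy–Schwarz inequality,
$$(b^2a+\sqrt2\,\nu)^2\le(1+5)\Big(b^4a^2+\frac25\nu^2\Big)<\frac{\delta^4}{4}.$$
Taking square roots and multiplying by $4$ gives (6). ∎

*Remark 1:* The bound in Lemma 2 can be made explicit. Let $m=1-a/2-\theta>0$. Convexity gives $(\theta Z+c)^2\le\theta Z^2+c^2/(1-\theta)$, so (9) implies
$$\sum_{t=0}^\infty\big(\|\Delta\overline{\mathbf x}^{(t)}\|^2+4\|\tilde{\mathbf x}^{(t)}\|^2\big)\le\frac{\alpha n(f(\overline x^{(0)})-f^*)}{m}+\frac{c^2}{m^2}.$$

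*Theorem 1:* Suppose that Assumptions 1 and 2 hold, $f^*>-\infty$, and (6) is satisfied, as is the case under (10). For any nonnegative weights $\rho_x,\rho_s,\rho_q,\rho_y$, define along the iterates of (3)
$$r^{(t)}=\rho_x\|\tilde{\mathbf x}^{(t)}\|^2+\rho_s\|\tilde{\mathbf s}^{(t)}\|^2+\rho_q\|\check{\mathbf q}^{(t)}\|^2+\rho_y\|\Delta\overline{\mathbf x}^{(t)}\|^2$$
and $T_\epsilon=\min\{t\ge0:r^{(t)}\le\epsilon\}$ for $\epsilon>0$. Then

i) $\|\tilde{\mathbf x}^{(t)}\|\to0$ and $\sum_{i=1}^n\nabla f_i(x_i^{(t)})\to0$ as $t\to\infty$;

ii) $T_\epsilon=o(1/\epsilon)$ as $\epsilon\to0$.

With the weights in (10), this contains [1, Theorem 1].

*Proof:* i) Lemma 2 gives $\tilde{\mathbf x}^{(t)}\to0$ and $\Delta\overline x^{(t)}\to0$. Apply (5).

ii) Lemma 2 gives $\sum_t r^{(t)}<\infty$. Since $r^{(t)}>\epsilon$ for $t<T_\epsilon$,
$$\epsilon T_\epsilon\le\sum_{t=0}^\infty\min\{r^{(t)},\epsilon\}.$$
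The right side tends to $0$ as $\epsilon\to0$ by dominated convergence. ∎

## V. Comparison

The algorithm is unchanged, so we refer to [1] for experiments and compare only the analyses.

*The proof.* The convergence argument consists of Lemma 1, the two linear estimates (8), and the inequality (9). It has no weights to tune and no recursion for the triggering error. The parameters $\kappa,\gamma,\varepsilon$ enter only in Lemma 3, whose sole purpose is to match the hypothesis of [1]. The condition $\rho_y>0$ is not needed for that lemma. We neither use nor reprove the monotonicity of the Lyapunov function in [1, Lemma 2].

*The parameters.* By (11), the conditions (10) force $(1+\beta)^2\alpha L<2(1-\beta)^2/\sqrt6$. Condition (6) admits every step-size with $(1+\beta)^2\alpha L<2(1-\beta)^2$, provided $\eta>0$ is small enough. The supremum of the admissible step-sizes thus grows by a factor of at least $\sqrt6$.

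The constant $2$ on the right of (6) cannot be replaced by a larger absolute constant. To see this, take $P=\mathbf 1\mathbf 1^T/n$, $f_i(x)=L\|x\|^2/2$ and a common nonzero starting point. The agents remain identical, and (3) reduces to $x_i^{(t+1)}=(1-\alpha L)x_i^{(t)}$. Conclusion i) then fails at $\alpha L=2$, while $\beta$ and $\eta$ may be arbitrarily small.

## VI. Conclusions

We reproved the convergence theorem for gradient tracking with a progress-based trigger, for smooth objectives with average bounded below and a fixed doubly stochastic network. Bounding all disturbances by the increments of the iterates reduces the analysis to one quadratic inequality. The resulting condition (6) is explicit and strictly weaker than the original hypothesis. Whether its dependence on $\eta$ is optimal is left open.

## Appendix

### A. Proof of Lemma 1

Apply (1) with $x=x_i^{(t)}$, as an upper bound at $y=\overline x^{(t+1)}$ and as a lower bound at $y=\overline x^{(t)}$. Subtraction gives
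$$f_i(\overline x^{(t+1)})-f_i(\overline x^{(t)})\le\langle\nabla f_i(x_i^{(t)}),\Delta\overline x^{(t)}\rangle+\frac L2\big(\|\overline x^{(t+1)}-x_i^{(t)}\|^2+\|\overline x^{(t)}-x_i^{(t)}\|^2\big).$$
Sum over $i$. By (5), the inner products add up to $-\|\Delta\overline{\mathbf x}^{(t)}\|^2/\alpha$. By orthogonality, the squared distances add up to $\|\Delta\overline{\mathbf x}^{(t)}\|^2+2\|\tilde{\mathbf x}^{(t)}\|^2$. Multiplying by $\alpha$ and rearranging proves the lemma. ∎
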